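\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ep}{\mathbb{P}_n}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\indi}[1]{\mathbf{1}\{#1\}}

\title{Universally Consistent Learning for Right Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when universally consistent learning from right censored data is possible. We construct a support vector machine that is strongly consistent when censoring depends, in an unknown and arbitrary way, on the past of an arbitrary c\`adl\`ag covariate process. The only other requirements are that complete follow-up have positive probability, and that ties between censoring and the arrival of prognostic information be confined to a countable schedule. We prove that the condition on ties cannot be removed. Even with one baseline covariate, conditionally independent censoring, and bounded inverse weights, no learning method is universally consistent, although the target is identified. For baseline covariates we characterize the sets of tie times that can be allowed.
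\end{abstract}

\noindent\textit{Keywords:} right censored data, universal consistency, time-dependent covariates, coarsening at random, support vector machines.

\section{Introduction}\label{sec:intro}

A common aim of a follow-up study is to predict a patient's failure time from prognostic variables. Patients leave such studies early, often for reasons related to how their disease has developed so far. If all records were complete, the optimal predictor could be learned with no knowledge of the underlying distribution \citep{Stone77}. The purpose of this paper is to find out how much of that guarantee survives censoring.

\citet{GK} formulated the question for baseline covariates. Let $\PP$ be the class of distributions under which the failure time $T$ and the censoring time $C$ are independent given the covariates $Z$, and the probability of remaining uncensored is bounded away from zero. They called a method $\PP$-universally consistent if its risk converges to the Bayes risk throughout $\PP$. They established this property for an inverse-probability-weighted support vector machine (SVM), conditionally on having an estimator of the censoring distribution that converges uniformly at a polynomial rate. Such an estimator requires a model or a smoothness assumption. They also raised the question of whether other methods are consistent on larger classes.

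In this paper we prove two main results. The first is that no model for the censoring is needed, even when censoring is driven by time-dependent covariates. We give an SVM that is strongly consistent for every c\`adl\`ag covariate process in a Polish space, and for every censoring mechanism that depends on the observed past and leaves a positive probability of complete follow-up, subject to one condition on ties (Theorems~\ref{thm:main} and~\ref{thm:svm}). The condition holds automatically if censoring has a continuous conditional distribution, or if its atoms fall at recorded visits or at fixed times. We assume no smoothness, no Markov property, no hazard rate, and no lower bound on the probability of complete follow-up.

The second result is that a condition on ties is unavoidable: \emph{no $\PP$-universally consistent method exists}. More precisely, suppose that ties $T=C$ are permitted only when $(Z,T)$ lies in a given Borel set $E$. Then universal consistency is possible if and only if the section $E_z$ is countable for all but countably many $z$ (Theorem~\ref{thm:dichotomy}). This applies to the truncated mean, the median, quantiles, and classification. The distribution of $(Z,T)$ is identified throughout $\PP$, so the obstruction is not one of identification.

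Our method works as follows. We summarize histories by a finite tree, which is refined as the sample grows. A censored subject inherits the average outcome of the subjects who reached the same node and were followed further. The SVM is then fitted to the imputed losses.

Two difficulties arise in the analysis. Censoring is not ignorable given the summary, and the number of steps at which bias can enter tends to infinity. In addition, the censoring weights cannot be consistently estimated on our class (Remark~\ref{rem:weights}), so the usual plug-in argument is unavailable. We work instead with the self-consistency equation of the imputation. We show that it is stable uniformly in the depth of the tree, and that the ideal imputation solves it asymptotically.

A number of earlier results are close to ours. Without covariates, \citet{SW93} proved the strong law for Kaplan--Meier integrals. \citet{KMP02} obtained universally consistent regression estimates when $C$ is independent of $(Z,T)$. For conditionally independent censoring, local Kaplan--Meier estimators are consistent under continuity and positivity conditions; see \citet{Beran81} and \citet[Chapter~26]{GKKW02}. \citet{ACP19} gave risk bounds for weighted empirical risk minimization, assuming H\"older smoothness and no ties. None of these results allows time-dependent covariates. For such covariates, identification and weighting go back to \citet{RR92}; see also \citet{GLR97}. The continuous-time theory known to us assumes a model, a regularity class, or consistent nuisance estimators \citep[for example,][]{RGL22,Ying23,Sandqvist24}.

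The ingredients of the algorithm are classical. On a fixed tree, the imputation is the redistribution scheme of \citet{Efron67}, in essentially the form given for disease markers by \citet{Malani95} and \citet{MT96}. Replacing a censored loss by its conditional expectation follows \citet{BJ79} and \citet{SDS19}. The fact that discretization behaves badly at predictable jump times is known in martingale theory \citep{DD71,CMS01}, and our lower bound uses randomly chosen labels in the manner of \citet{Devroye82}. What is new, to our knowledge, is the consistency theorem and the characterization of when such a theorem can hold.

One limitation is that consistency in this generality comes with no uniform rate. This is inherent in the problem \citep{RR97}.

We introduce the data and the assumptions in Section~\ref{sec:prelim}, and the learning method in Section~\ref{sec:method}. Section~\ref{sec:theory} gives a finite sample bound, the consistency theorems, and their converse. Section~\ref{sec:summary} lists some open questions. The longer proofs are collected in the Appendix.

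\section{Preliminaries}\label{sec:prelim}

We first describe the data (Section~\ref{subsec:data}) and then the learning problem (Section~\ref{subsec:loss}). For losses and kernels we use the terminology of \citet{SC08}, cited below as SC08.

\subsection{Data Setup}\label{subsec:data}

The full record of a subject is a c\`adl\`ag path $X=(X(t))_{0\le t\le\tau}$ in a Polish space $\mathcal S$, with an arbitrary law. The baseline covariate $Z\in\Z$ is a measurable function of $X(0)$, and the response $Y$ is a measurable function of $X$. Typically $X(t)$ holds the current marker values and the failure status, and the path is frozen at the failure time $T\in[0,\tau]$. The value $T=\tau$ stands for survival to the end of the study.

Write $x^t$ for the path $x$ stopped at $t$. Let $\F^0_t=\sigma(X^t)$, and let $(\F_t)$ be the completed right-continuous version of this filtration, held constant after $\tau$. The record is cut at a random time $R\in[0,\tau]$, and we observe
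\[
O=(R,X^R),\qquad \delta=\indi{R=\tau}.
\]
A subject whose failure is observed has a complete record, and is assigned $R=\tau$. The data $D=(O_1,\ldots,O_n)$ are i.i.d.\ copies of $O$. Let $G(t|x)=P(R>t\,|\,X=x)$, with $G(0-|x)=1$, and let $\pi(x)=G(\tau-|x)$ be the probability of complete follow-up.

For a bounded measurable function $\phi$ of the full record, let
\[
\phi_t=E[\phi(X)\,|\,\F_t],\qquad \phi^*(O)=E[\phi(X)\,|\,O].
\]
We take the c\`adl\`ag version of the martingale $\phi_t$ and call it the \emph{prognosis}. We call $\phi^*$ the \emph{ideal imputation}.

A \emph{schedule} is a countable family $\Sigma$ of $(\F^0_t)$-stopping times on the path space, with values in $[0,\tau]\cup\{\infty\}$. It is chosen by the statistician, and always contains the constants in $\T_0=\{u\tau:u\in\mathbb Q\cap[0,1]\}$. Our assumptions are these:
\begin{enumerate}
\item[(A1)] $\pi(X)>0$ almost surely.
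\item[(A2)] There is a version of $G$ such that $G(t|x)=G(t|x^t)$ for all $t$ and $x$.
\item[(A3)] For every bounded measurable $\phi$, almost surely, either $t\mapsto\phi_t$ is continuous at $R$, or $R=\rho(X)$ for some $\rho\in\Sigma$.
\end{enumerate}
The first two are the usual identification conditions, positivity and coarsening at random. The third says that censoring coincides with a jump of the prognosis only at scheduled times.

\begin{example}\label{ex:continuous}
\textbf{Censoring in continuous time:} Suppose that $G(\cdot|X)$ is continuous on $[0,\tau)$, as it is when censoring has any hazard rate depending on the past. Given $X$, the prognosis has countably many jumps, and $R$ misses those in $(0,\tau)$. Hence (A3) holds for every covariate process.
\end{example}

\begin{example}\label{ex:visits}
\textbf{Dropout at visits:} Suppose that patients may also drop out at a visit, after seeing its results, and that visits are recorded as jumps of $X$. Include in $\Sigma$, for all $j$ and $k$, the time of the $k$th jump of $X$ of size greater than $1/j$. Then (A3) holds again.
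\end{example}

\begin{example}\label{ex:baseline}
\textbf{Baseline covariates:} Let $T,C\in[0,\tau]$ be independent given $Z\in\R^d$. Put $X(t)=(Z,\indi{T\le t})$, and let $R=C$ if $C<T$ and $R=\tau$ otherwise. Then $O$ is equivalent to $(Z,T\wedge C,\indi{T\le C})$. Assumption (A2) holds, and (A1) reads $G_C(T-|Z)>0$, where $G_C(t|z)=P(C>t|Z=z)$. For $t<T$,
\[
\phi_t=E[\phi(X)\indi{T>t}\,|\,Z]\,/\,P(T>t\,|\,Z).
\]
This process jumps only at the countably many atoms of the law of $T$ given $Z$. Hence, almost surely on $\{R<\tau\}$, it can jump at $R$ only if $R$ is a common atom of the conditional laws of $T$ and $C$. In particular, (A3) holds if $P(T=C<\tau)=0$.
\end{example}

\subsection{Loss Functions and Learning Methods}\label{subsec:loss}

For a loss $L(z,y,s)\ge0$, the risk of $f:\Z\to\R$ is $\Risk_{L,P}(f)=EL(Z,Y,f(Z))$. Its infimum over measurable $f$ is the Bayes risk $\Risk^*_{L,P}$. A learning method is a measurable rule $D\mapsto f_D$. It is \emph{consistent} for $P$ if $\Risk_{L,P}(f_D)\to\Risk^*_{L,P}$ in probability, and \emph{strongly consistent} if the convergence is almost sure. For the SVM we assume:
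\begin{enumerate}
\item[(B1)] $L$ is convex and locally Lipschitz in $s$, uniformly in $(z,y)$, and $L(z,y,0)\le B$. It can be clipped at some $M$, that is, $L(z,y,\bar s)\le L(z,y,s)$ for $\bar s=\max\{-M,\min\{M,s\}\}$.
\item[(B2)] $H$ is a separable reproducing kernel Hilbert space on $\Z$ with a bounded measurable kernel, and $\inf_{f\in H}\Risk_{L,P}(f)=\Risk^*_{L,P}$.
\end{enumerate}

\begin{example}\label{ex:losses}
\textbf{Standard problems:} The truncated mean corresponds to $Y=T$ and the squared loss. The $\alpha$-quantile corresponds to $Y=T$ and the loss $(y-s)(\alpha-\indi{y<s})$. Classification of survivors corresponds to $Y=2\cdot\indi{T=\tau}-1$ and the hinge loss $\max\{0,1-ys\}$. All three satisfy (B1) with $M=\max\{\tau,1\}$. For $\Z\subset\R^d$ and a Gaussian kernel they satisfy (B2) for every $P$ (SC08, Theorems~4.63 and~5.31).
\end{example}

\section{Censored SVM by Imputation}\label{sec:method}

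We begin with the tree. Fix a countable base of $\mathcal S$ that includes $\mathcal S$ itself. For each $\rho\in\Sigma$ and each set $U$ in the base, define a stopping time equal to $\rho$ if $\rho<\infty$ and $X(\rho)\in U$, and equal to $\infty$ otherwise. We call these times \emph{alarms}, and enumerate them as $\rho_1,\rho_2,\ldots$, with $\rho_1\equiv0$ and $\rho_2\equiv\tau$.

Fix a level $m\ge2$. The \emph{node} $v_m(t)$ records which of the first $m$ alarms have rung by time $t$, and in what order. Formally, it is the list of the nonempty sets $\{k\le m:\rho_k=s\}$, $s\le t$, in increasing order of $s$. It is a function of $(t,X^t)$. The possible nodes form a tree under extension of lists, and their number $N_m$ is at most $(m+1)^m$. The \emph{depth} of a node is the length of its list.

Let $t_v$ be the first time at which $v_m(t)=v$, with $t_v=\infty$ if there is none. This is a stopping time. A subject \emph{visits} $v$ on the observable event $I_v=\{t_v\le R\}$. The last node visited is $V=v_m(R)$. It is a leaf, meaning that it contains the alarm $\rho_2$, exactly when $\delta=1$.

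We now attach to each subject a probability measure $\hat\nu_i$ on full records. If $\delta_i=1$, it is the point mass at $X_i$. The censored subjects are treated in decreasing order of the depth of $V_i$. We let $\hat\nu_i$ be the average of $\hat\nu_j$ over the subjects $j$ who visit a child of $V_i$. If there are none, $\hat\nu_i$ is the point mass at some fixed path. All subjects who stop at a given non-leaf node receive the same measure. Therefore the self-consistency equation
\begin{equation}\label{eq:self}
\hat\nu_i=\text{the average of }\hat\nu_j\text{ over all subjects $j$ who visit }V_i
\end{equation}
holds whenever $\delta_i=0$.

Write $\hat\nu_i\phi=\int\phi\,d\hat\nu_i$. The imputed losses and the \emph{imputed SVM decision function} are
\begin{equation}\label{eq:svm}
\hat L_i(s)=\int L(Z(x),Y(x),s)\,\hat\nu_i(dx),\qquad
f_{D,\lambda}=\operatorname*{argmin}_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^n\hat L_i(f(Z_i)).
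\end{equation}
This is an SVM problem with finitely many weighted convex terms, whose weights are measurable functions of $D$. Existence, uniqueness and measurability follow as in SC08, Lemma~5.1, Theorem~5.2 and Lemma~6.23. The method returns the clipped function $\bar f_{D,\lambda}$.

\section{Theoretical Results}\label{sec:theory}

Section~\ref{subsec:finite} bounds the imputation error on a fixed tree. Section~\ref{subsec:consistency} proves consistency as the tree is refined. Section~\ref{subsec:converse} shows what happens without the condition on ties.

\subsection{Finite Sample Bounds}\label{subsec:finite}

Let $\ep$ be the empirical measure and $\|\cdot\|_n$ the norm of $L_2(\ep)$. Put $\mu_\phi(v)=E[\phi(X)\,|\,I_v]$, with $\mu_\phi(v)=0$ if $P(I_v)=0$. The \emph{approximation error} of the tree is
\[
A_m(\phi)=\Bigl(E\bigl[(1-\delta)\{\mu_\phi(V)-\phi^*(O)\}^2\bigr]\Bigr)^{1/2}.
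\]
It compares a censored subject with all subjects who reach the same node.

\begin{thm}\label{thm:finite}
Let $0<\kappa<1$, and let $0\le\psi\le1$ be a measurable function that vanishes where $\pi<\kappa$. For any $m\geq 2$, $n\ge1$ and $\eta>0$, with probability at least $1-5N_me^{-\eta}$, we have for all integers $J\ge1$
\[
\bigl\|(\psi^*-\hat\nu\psi)_+\bigr\|_n\le(1-\kappa)^J+2^{J+1}\Bigl(A_m(\psi)+\sqrt{N_m\eta/n}\Bigr).
\]
\end{thm}

See Appendix~\ref{app:finite} for the proof. The factor multiplying the approximation error does not depend on the depth of the tree. A one-sided bound will be enough, because each $\hat\nu_i$ has total mass one.

\subsection{Universal Consistency}\label{subsec:consistency}

The central step is that the approximation error vanishes. At a fixed time this is the martingale convergence theorem. Here the tree is evaluated at the time $R$, whose conditional law may be singular and may depend on details of the history that no finite tree records.

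\begin{thm}\label{thm:approx}
Assume (A1)--(A3). Then $A_m(\phi)\to0$ as $m\to\infty$, for every bounded measurable $\phi$.
\end{thm}

The proof is in Appendix~\ref{app:approx}. We can now state the first main result.

\begin{thm}\label{thm:main}
Let $m=m_n\to\infty$ with $N_{m_n}\log n/n\to0$. For every distribution that satisfies (A1)--(A3), and every bounded measurable function $\phi$ of the full record,
\[
\frac1n\sum_{i=1}^n\bigl|\hat\nu_i\phi-E[\phi(X_i)\,|\,O_i]\bigr|\longrightarrow0\qquad\text{almost surely.}
\]
In particular, $n^{-1}\sum_i\hat\nu_i\phi\to E\phi(X)$ almost surely, and $n^{-1}\sum_i\hat\nu_i(T>t)\to P(T>t)$ uniformly in $t$, almost surely.
\end{thm}

\begin{proof}
We may take $0\le\phi\le1$. Put $\psi=\phi\indi{\pi\ge\kappa}$, and apply Theorem~\ref{thm:finite} with $\eta=3\log n$. The exceptional probabilities are summable, and $A_{m_n}(\psi)\to0$ by Theorem~\ref{thm:approx}. Letting $n\to\infty$ and then $J\to\infty$ gives $\|(\psi^*-\hat\nu\psi)_+\|_n\to0$ almost surely. Since $\hat\nu\phi\ge\hat\nu\psi$, the strong law yields
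\[
\limsup_n\ep(\phi^*-\hat\nu\phi)_+\le E(\phi^*-\psi^*)\le P(\pi(X)<\kappa).
\]
By (A1), the right side tends to zero with $\kappa$. The same argument for $1-\phi$ controls the negative part. The remaining claims follow from the strong law and the usual Glivenko--Cantelli argument, applied to countably many of the functions $\indi{T>t}$ and $\indi{T\ge t}$.
\end{proof}

\begin{thm}\label{thm:svm}
Let $m_n$ be as in Theorem~\ref{thm:main}, and let $\lambda_n\to0$ with $n\lambda_n\to\infty$. Under (B1)--(B2), the method $D\mapsto\bar f_{D,\lambda_n}$ is strongly consistent for every distribution that satisfies (A1)--(A3).
\end{thm}

\begin{proof}
Let $L^*_i(s)=E[L(Z_i,Y_i,s)\,|\,O_i]$, computed from a regular conditional distribution. On any interval $[-a,a]$, the functions $\hat L_i$ and $L_i^*$ have a common bound and a common Lipschitz constant. Applying Theorem~\ref{thm:main} on finer and finer finite grids of values of $s$ gives
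\begin{equation}\label{eq:uniform}
\frac1n\sum_{i=1}^n\sup_{|s|\le a}|\hat L_i(s)-L^*_i(s)|\longrightarrow0\qquad\text{almost surely.}
\end{equation}
Since $Z_i$ is observed, $EL_i^*(f(Z_i))=\Risk_{L,P}(f)$ for bounded $f$.

Write $f_n=f_{D,\lambda_n}$. Comparison with $f=0$ shows that $\|f_n\|_H^2\le B/\lambda_n$. Let
\[
\Delta_n=\sup_{\|f\|_H^2\le B/\lambda_n}\Bigl\{\Risk_{L,P}(\bar f)-\frac1n\sum_iL_i^*(\bar f(Z_i))\Bigr\}.
\]
Symmetrization and the contraction inequality give $E\Delta_n=O((n\lambda_n)^{-1/2})$. The clipped losses are uniformly bounded, so the bounded differences inequality gives $\limsup\Delta_n\le0$ almost surely. Fix $f_0\in H$, which is a bounded function. By \eqref{eq:uniform}, clipping, and the definition of $f_n$, almost surely
\[
\Risk_{L,P}(\bar f_n)\le\frac1n\sum_i\hat L_i(f_n(Z_i))+o(1)
\le\lambda_n\|f_0\|_H^2+\frac1n\sum_i\hat L_i(f_0(Z_i))+o(1).
\]
The right side converges to $\Risk_{L,P}(f_0)$, by \eqref{eq:uniform} and the strong law. Now use (B2).
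\end{proof}

Relation \eqref{eq:uniform} controls the imputed empirical risk simultaneously for all decision functions bounded by $a$. It can therefore be used in the same way for other methods that minimize an empirical risk.

\begin{rem}\label{rem:fixed}
Ties at fixed times need not be known in advance. Set aside the observations whose index is a perfect square, and add their values of $R$ to $\Sigma$ as constants. Enumerate the alarms so that the first $m$ use only the first $m$ of these values, and take $m_n^2\le n$. Almost surely the enlarged schedule contains every atom of the law of $R$. Theorems~\ref{thm:main} and~\ref{thm:svm} apply to the remaining observations, conditionally on those set aside.
\end{rem}

\subsection{The Limits of $\PP$-universal Consistency}\label{subsec:converse}

We return to Example~\ref{ex:baseline}, with a Borel set $\Z\subset\R^d$. As in \citet{GK}, let $\PP$ consist of all distributions under which $T$ and $C$ are independent given $Z$ and $\inf_zG_C(\tau-|z)>0$. For a Borel set $E\subset\Z\times[0,\tau)$, with sections $E_z=\{t:(z,t)\in E\}$, let
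\[
\PP_E=\bigl\{P\in\PP:\ P\bigl(T=C<\tau,\ (Z,T)\notin E\bigr)=0\bigr\}.
\]
The second main result is the following.

\begin{thm}\label{thm:dichotomy}
For each of the problems in Example~\ref{ex:losses}, the following are equivalent.
\begin{enumerate}
\item[(a)] Some learning method is consistent for every $P\in\PP_E$.
\item[(b)] Some imputed SVM, modified as in Remark~\ref{rem:fixed}, is strongly consistent for every $P\in\PP_E$.
\item[(c)] $E_z$ is countable for all but countably many $z$.
\end{enumerate}
In particular, a $\PP$-universally consistent method exists if and only if $\Z$ is countable.
\end{thm}

The proof is in Appendix~\ref{app:dichotomy}. The last statement is the case $E=\Z\times[0,\tau)$. The distributions that defeat a given method are simple.

\begin{example}\label{ex:onevisit}
\textbf{A single visit:} Let $Z$ be uniform on $[0,1]$. Each patient has one visit, at a time $\sigma(Z)<\tau$. At the visit the patient fails with probability $p$, drops out with probability $q$, and otherwise survives under observation until $\tau$. Fix any $p<1/2$, and take $1-p-q$ small enough. The proof shows that, for every classification method that is consistent on the tie-free class $\PP_\emptyset$, there is a function $\sigma$ for which its misclassification probability tends to $1-p$ along a subsequence, almost surely. The Bayes error is $p$. For the truncated mean, inconsistency occurs for all $p,q>0$ with $p+q<1$, and so under arbitrarily light censoring.
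\end{example}

\begin{rem}\label{rem:weights}
On the class (A1)--(A3), with a real baseline covariate and a real marker, no estimator $\hat\pi$ satisfies $\ep\delta|\hat\pi-\pi|\to0$ in probability for every distribution (Appendix~\ref{app:weights}). Thus Theorem~\ref{thm:main} learns the law of the full record in situations where the censoring weights cannot be learned.
\end{rem}

\section{Concluding Remarks}\label{sec:summary}

We showed that learning from right censored data requires no model for the censoring, even with arbitrary time-dependent covariates, provided that ties follow a countable schedule. We also showed that with unrestricted ties no method is universally consistent, and we found the exact boundary for baseline covariates.

Several questions remain. First, the impossibility result carries over to the time-dependent model, which contains the baseline model, but we have not characterized the admissible sets of tie times there. Second, our trees do not adapt to the outcomes. It would be useful to have Theorem~\ref{thm:approx} for trees grown by a splitting rule. Third, the proofs rely on the events $I_v$ being nested or disjoint, and so do not cover non-monotone missing data. For that setting, see \citet{CN26}, who obtain rates under smoothness assumptions.

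\appendix
\section{Proofs}

\subsection{Auxiliary Results}\label{app:aux}

We use two facts from the general theory of processes.
\begin{enumerate}
\item[(F1)] If $\Lambda$ is bounded, adapted, increasing and right-continuous, and $h$ is bounded and optional, then $E\int h_t\,\phi(X)\,d\Lambda_t=E\int h_t\,\phi_t\,d\Lambda_t$ \citep[VI.57]{DM82}.
\item[(F2)] Let $\sigma>0$ be a stopping time such that every bounded c\`adl\`ag martingale is almost surely continuous at $\sigma$ on $\{\sigma<\infty\}$. Then there are stopping times $\sigma_l<\sigma$ with $\sigma_l\uparrow\sigma$ almost surely \citep[Section~VI.12]{RW00}.
\end{enumerate}
We also use two properties of the tree.
\begin{enumerate}
\item[(T1)] Let $\HH_j$ be generated by the events $I_v$ with $v$ of depth at most $j$. If $v$ has depth $j$, then $I_v$ is an atom of $\HH_j$. Hence the conditional means $E[\zeta|I_v]$ along the visited nodes are successive values of the martingale $E[\zeta|\HH_j]$. The same is true under the empirical measure.
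\item[(T2)] Let $\rho\in\Sigma$. On $\{\rho<\infty\}$, the $\sigma$-fields generated by $v_m(\rho)$ increase to the one generated by $(\rho,X^\rho)$.
\end{enumerate}
For (T2), note that $v_m(\rho)$ is a function of $v_{m+1}(\rho)$. Together these nodes determine, measurably, which $s\in\T_0$ satisfy $s\le\rho$, the values $X(s)$ at those times, and $X(\rho)$. Right-continuity then determines $X^\rho$.

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

For a vector $\zeta\in\R^n$, let $(\hat K\zeta)_i$ be $1-\delta_i$ times the average of $\zeta_j$ over the subjects who visit $V_i$. When $\zeta_i=\zeta(O_i)$ for a fixed function $\zeta$, let $(K\zeta)_i$ be $1-\delta_i$ times the value of $E[\zeta(O)|I_v]$ at $v=V_i$. Both operators are linear and positive. By (T1) and Doob's inequality under the empirical measure,
\begin{equation}\label{eq:doob}
\|\hat K\zeta\|_n\le2\|\zeta\|_n\qquad\text{for every }\zeta\in\R^n.
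\end{equation}

Write $\xi=\psi^*$ and $\hat\xi_i=\hat\nu_i\psi$. Since $\delta\xi=\delta\psi(X)$, equation \eqref{eq:self} gives
\begin{equation}\label{eq:fixed}
\hat\xi=\delta\xi+\hat K\hat\xi.
\end{equation}
For every node $v$,
\[
E[\delta\xi\mathbf 1_{I_v}]=E[\pi\psi\indi{t_v<\infty}]\ge\kappa E[\psi\mathbf 1_{I_v}]=\kappa E[\xi\mathbf 1_{I_v}].
\]
Hence
\begin{equation}\label{eq:minor}
K(\delta\xi)\ge\kappa K\xi.
\end{equation}

Put $a=\|K\xi-(1-\delta)\xi\|_n$, and let $b$ be the larger of $\|(\hat K-K)\xi\|_n$ and $\|(\hat K-K)(\delta\xi)\|_n$. For $j\ge0$ define
\[
c_j=1-(1-\kappa)^j,\qquad \zeta^{(j)}=c_j\xi+(1-c_j)\delta\xi=\delta\xi+c_j(1-\delta)\xi,\qquad e_j=\|(\zeta^{(j)}-\hat\xi)_+\|_n.
\]
Then $e_0=0$. By \eqref{eq:minor}, $K\zeta^{(j)}\ge c_{j+1}K\xi$. Together with \eqref{eq:fixed}, this gives
\begin{align*}
\zeta^{(j+1)}-\hat\xi&=c_{j+1}(1-\delta)\xi-\hat K\hat\xi\\
&\le c_{j+1}\{(1-\delta)\xi-K\xi\}+(K-\hat K)\zeta^{(j)}+\hat K(\zeta^{(j)}-\hat\xi)_+.
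\end{align*}
By \eqref{eq:doob}, $e_{j+1}\le a+b+2e_j$. Since $0\le\xi-\zeta^{(J)}\le(1-\kappa)^J$, we obtain
\begin{equation}\label{eq:determ}
\|(\xi-\hat\xi)_+\|_n\le(1-\kappa)^J+2^J(a+b).
\end{equation}

It remains to bound $a$ and $b$. Let $\zeta$ be $\xi$ or $\delta\xi$. Let $n_v$ be the number of visitors of $v$, and $\bar\zeta_v$ their average. Conditionally on which subjects visit $v$, Hoeffding's inequality shows that $n_v(\bar\zeta_v-E[\zeta|I_v])^2\le\eta/2$, except with probability $2e^{-\eta}$. At most $n_v$ subjects stop at $v$. Summing over the nodes gives $b^2\le N_m\eta/(2n)$, except with probability $4N_me^{-\eta}$.

Next, $na^2$ is a sum of $n$ independent variables in $[0,1]$ with mean $A_m(\psi)^2$. Thus $Ee^{na^2}\le\exp\{2nA_m(\psi)^2\}$, and $a^2\le2A_m(\psi)^2+\eta/n$, except with probability $e^{-\eta}$. Outside these events, $a+b\le2\{A_m(\psi)+\sqrt{N_m\eta/n}\}$. Substituting in \eqref{eq:determ} completes the proof. \qed

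\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Assume that $0\le\phi\le1$, and write $\mu=\mu_\phi$. It suffices to show that $\mu(V)\to\phi^*(O)$ in probability on $\{R<\tau\}$. We treat separately censoring at scheduled times, at continuity points of $G(\cdot|X)$, and at its unscheduled jumps.

\medskip\noindent\emph{Step 1: Scheduled times.}
Fix $\rho\in\Sigma$, and let $m$ be so large that $\rho$ is among the first $m$ alarms. If $v$ is a possible value of $v_m(\rho)$, then $I_v=\{\rho\le R,\ v_m(\rho)=v\}$. By (T2) and martingale convergence under $P(\cdot\,|\,\rho\le R)$,
\begin{equation}\label{eq:scheduled}
\mu(v_m(\rho))\longrightarrow E[\phi\,|\,\rho,X^\rho,\rho\le R]=E[\phi\,|\,\rho,X^\rho]\qquad\text{a.s. on }\{\rho\le R\}.
\end{equation}
The equality holds because $P(\rho\le R|X)=G(\rho-|X)$ is a function of $(\rho,X^\rho)$, by (A2). So is $P(R=\rho|X)$. Hence, on $\{R=\rho\}$, the limit in \eqref{eq:scheduled} equals $\phi^*(O)$. Since $\Sigma$ is countable, this settles the event that $R$ is scheduled.

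\medskip\noindent\emph{Step 2: Continuity points.}
Let $\mathcal C=\{R<\tau,\ G(R-|X)=G(R|X)\}$. We show that $\mu(V)\to\phi_R$ in probability on $\mathcal C$.

Fix $\eps,\eta>0$ and a partition $0=s_0<\cdots<s_\ell=\tau$ with points in $\T_0$. Let $m$ be so large that all $s_k$ are among the first $m$ alarms. Let $\theta_k$ be the first $t\in[s_k,s_{k+1})$ with
\[
|\mu(v_m(t))-\mu(v_m(s_k))|>\eps,
\]
and let $\theta_k=\infty$ if there is none. These times are functions of $X$. Let $\mathcal N$ be the number of them that are finite.

Let $a_k$ be the depth of $v_m(s_k)$ if $s_k\le R$, and $m+1$ otherwise. Define $b_k$ in the same way from the time $\theta_k\wedge s_{k+1}$. Whether either time is reached on entering a node can be read from that node. Hence $a_0\le b_0\le a_1\le\cdots$ are stopping times for $(\HH_j)$. The increments of $E[\phi|\HH_j]$ over the intervals $[a_k,b_k]$ are orthogonal, so their squares have total expectation at most one. On $\{\delta=1\}$, at least $\mathcal N$ of these increments exceed $\eps$ in absolute value. Therefore
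\[
E[\pi\mathcal N]=E[\delta\mathcal N]\le\eps^{-2}.
\]

Let $\omega(X)$ be the largest mass that the nonatomic part of the law of $R$ given $X$ assigns to a cell of the partition. Let $\mathcal B$ be the event that $\mathcal C$ occurs and $\theta_k\le R<s_{k+1}$ for some $k$. Then $P(\mathcal B|X)\le\omega\mathcal N$, and so
\[
P(\mathcal B)\le P(\omega>\eta\pi)+\eta\eps^{-2}.
\]
This bound does not depend on $m$.

Let $s(R)$ be the last partition point not exceeding $R$, and put $\phi^0_s=E[\phi|\F_s^0]$. On $\mathcal C\setminus\mathcal B$ we have $|\mu(V)-\mu(v_m(s(R)))|\le\eps$. By \eqref{eq:scheduled}, $\mu(v_m(s(R)))\to\phi^0_{s(R)}$ almost surely. Hence
\begin{equation}\label{eq:cont}
\limsup_mP(\mathcal C,\ |\mu(V)-\phi_R|>3\eps)\le P(\omega>\eta\pi)+\eta\eps^{-2}+P(\mathcal C,\ |\phi^0_{s(R)}-\phi_R|>\eps).
\end{equation}

Now let the partition increase to $\T_0$. Then $\omega\to0$, and the first term vanishes by (A1). For the last term, note that the variables $\phi_s-\phi_s^0$, $s\in\T_0$, are the projections of $\phi$ onto the mutually orthogonal spaces $L_2(\F_s)\ominus L_2(\F^0_s)$. Thus $\sum_{s\in\T_0}(\phi_s-\phi^0_s)^2<\infty$ almost surely. On $\mathcal C$, almost surely, $R\notin\T_0$ and the prognosis is continuous at $R$. So $s(R)\uparrow R$, taking each value only finitely often, and $\phi^0_{s(R)}\to\phi_R$. The last term of \eqref{eq:cont} therefore vanishes too. Finally let $\eta\to0$.

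\medskip\noindent\emph{Step 3: Unscheduled jumps.}
The process $G(t|X)$ is adapted and c\`adl\`ag. Its unscheduled jumps are therefore exhausted by countably many stopping times with values in $(0,\tau)\cup\{\infty\}$, each of which is an unscheduled jump whenever it is finite. Fix one of them, $\sigma$. We show that $\mu(V)\to\phi_R$ in probability on $\{R=\sigma\}$.

On $\{\sigma<\infty\}$ we have $P(R=\sigma|X)>0$. By (A3), every bounded martingale is then continuous at $\sigma$. Let $\sigma_l$ be the sequence given by (F2). Fix $\eps,\eta>0$. Choose $l$, and then $\beta>0$, such that outside an event of probability at most $\eta$ one of the following holds:
\begin{enumerate}
\item[(i)] $\sigma=\infty$ and $\sigma_l>\tau$;
\item[(ii)] $\sigma_l+\beta<\sigma<\tau$, and $|\phi_t-\phi_{\sigma_l}|\le\eps$ for all $t\in[\sigma_l,\sigma+\beta]$.
\end{enumerate}
Take a partition $(s_k)$ with points in $\T_0$ and mesh less than $\beta$. Define
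\[
W_k=\begin{cases}\eps\lfloor\phi_{\sigma_l}/\eps\rfloor,&\sigma_l<s_k\le\sigma,\\ *,&\text{otherwise},\end{cases}
\]
where $*$ is an extra symbol. The variable $W_k$ takes finitely many values. It is measurable with respect to $\F_{s_k-}$, and hence with respect to the completion of $\F^0_{s_k}$. By (T2), for all large $m$ there are functions $w_k$ such that $W_k=w_k(v_m(s_k))$ for all $k$, outside a second event of probability at most $\eta$. Let $\Gamma$ be the union of the two exceptional events.

A non-leaf node $v$ determines the last partition point $s_k$ that has rung, and its own ancestor $v_m(s_k)$. Let $w(v)$ be the value of $w_k$ at that ancestor. Outside $\Gamma$, (i) and (ii) imply that for every $t<\tau$
\begin{equation}\label{eq:window}
w(v_m(t))\ne*\quad\Longrightarrow\quad|\phi_t-w(v_m(t))|\le2\eps.
\end{equation}
They also imply that $w(v_m(\sigma))\ne*$ when $\sigma<\infty$.

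By (A2), $P(I_v|X)$ is $\F_{t_v}$-measurable. Optional stopping then gives $\mu(v)=E[\phi_{t_v}|I_v]$. If $w(v)\ne*$ and $P(I_v)>0$, it follows from \eqref{eq:window} that
\[
|\mu(v)-w(v)|\le2\eps+P(\Gamma|I_v).
\]
Using \eqref{eq:window} once more, and (T1), we find that on $\{R=\sigma\}\setminus\Gamma$
\[
|\mu(V)-\phi_R|\le4\eps+\max_jP(\Gamma|\HH_j).
\]
Doob's maximal inequality now yields $P(R=\sigma,\ |\mu(V)-\phi_R|>5\eps)\le2\eta+2\eta/\eps$ for all large $m$. Since $\eta$ is arbitrary, the claim follows.

\medskip\noindent\emph{Step 4: Identification of the limit.}
Let $\mathcal U$ be the observable event that $R$ is not scheduled. By Steps~2 and~3, $\phi_R\mathbf 1_{\mathcal U}$ is a limit in probability of functions of $O$. It is therefore almost surely a function of $O$. For bounded measurable $h$, the process $h(t,X^t)$ is optional. Applying (F1) with $\Lambda_t=1-G(t|X)$ gives $E[h(O)\phi(X)]=E[h(O)\phi_R]$. Hence $\phi_R=\phi^*(O)$ almost surely on $\mathcal U$. Together with Step~1, this proves the theorem. \qed

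\subsection{Proof of Theorem~\ref{thm:dichotomy}}\label{app:dichotomy}

Clearly (b) implies (a).

Assume (c), and let $\Z_0$ be the countable set of $z$ for which $E_z$ is uncountable. By the Lusin--Novikov theorem, a Borel set with countable sections is a countable union of graphs of Borel functions \citep[Theorem~18.10]{Kechris95}. Apply this to the part of $E$ over $\Z\setminus\Z_0$, and extend each function by $\infty$ outside its domain. These functions of $Z$ are stopping times. Put them in $\Sigma$, and enlarge $\Sigma$ as in Remark~\ref{rem:fixed}.

Let $P\in\PP_E$. For almost every $z$, all common atoms in $[0,\tau)$ of the conditional laws of $T$ and $C$ lie in $E_z$. For $z\notin\Z_0$ they are thus scheduled. There are only countably many pairs $(z,t)$ with $z\in\Z_0$ and $t$ a common atom. If $(Z,R)$ equals such a pair with positive probability, then $t$ is an atom of the law of $R$, and is almost surely scheduled as well. By Example~\ref{ex:baseline}, (A1)--(A3) hold. Theorem~\ref{thm:svm}, with a Gaussian kernel, gives (b).

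Now assume that (c) fails, and let $f_D$ be a method that is consistent on $\PP_\emptyset\subset\PP_E$. We find a member of $\PP_E$ for which it is inconsistent. Clipping does not increase any risk, so we may assume that $|f_D|\le M$.

\medskip\noindent\emph{Step 1: A nonatomic family of tie times.}
Consider the pairs $(z,\nu)$ such that $\nu$ is a nonatomic probability measure on $[0,\tau)$ with $\nu(E_z)=1$. They form a Borel set, whose projection is $\{z:E_z\text{ is uncountable}\}$. This projection is analytic and uncountable. It therefore contains a Cantor set and carries a nonatomic probability measure $P_Z$. The Jankov--von Neumann selection theorem provides a Borel map $z\mapsto\nu_z$ such that $(z,\nu_z)$ is such a pair for $P_Z$-almost every $z$. There are also Borel functions $B_1,B_2,\ldots$ of $z$ that are independent fair bits under $P_Z$. See \citet[Theorems~29.1, 18.1 and~17.41]{Kechris95} for these three facts. Let $\chi_z:(0,1)\to[0,\tau)$ be the quantile function of $\nu_z$. It is strictly increasing.

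\medskip\noindent\emph{Step 2: Two readings of the same kind of data.}
Fix $p,q,r>0$ with $p+q+r=1$. Given a joint law for $Z\sim P_Z$ and a time $S<\tau$, generate an observation as follows. Independently of $(Z,S)$, report a failure at $S$ with probability $p$, a censoring at $S$ with probability $q$, and survival to $\tau$ with probability $r$. In all cases report $Z$.

Suppose first that $S$ has a continuous conditional distribution function $F_z$. Let $T$ and $C$ be independent given $Z$, with
\begin{equation}\label{eq:competing}
P(T>t|z)=\{1-(p+q)F_z(t)\}^{\frac p{p+q}},\qquad P(C>t|z)=\{1-(p+q)F_z(t)\}^{\frac q{p+q}}
\end{equation}
for $t<\tau$, and with the remaining mass at $\tau$. The subdistributions of observed failures and censorings before $\tau$ are then $p\,dF_z$ and $q\,dF_z$, as required. This distribution belongs to $\PP_\emptyset$, and
\[
P(T=\tau|Z)=\gamma_0:=r^{p/(p+q)}.
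\]

Suppose next that $S=\sigma(Z)$. Let $T=\sigma(Z)$ with probability $p$ and, independently, let $C=\sigma(Z)$ with probability $q/(1-p)$. Otherwise let each equal $\tau$. This also produces the required observations. The distribution belongs to $\PP_E$ if $\sigma(Z)\in E_Z$ almost surely, and
\[
P(T=\tau|Z)=\gamma_1:=1-p.
\]
Bernoulli's inequality gives $\gamma_0<\gamma_1$. For the $\alpha$-quantile we choose $p$, and then $r$, so small that $\gamma_0<1-\alpha<\gamma_1$. For classification we do the same with $\alpha=1/2$.

\medskip\noindent\emph{Step 3: A random visit time.}
For integers $1=d_1<d_2<\cdots$, to be chosen, let $e_l:\{0,1\}^{d_l}\to\{0,1\}$ be random tables whose entries are all independent fair bits. For $1\le k\le\infty$ put
\[
u_k(z)=\sum_{l\le k}2^{-l}e_l(B_1(z),\ldots,B_{d_l}(z)).
\]
Let $P_k$ be the distribution \eqref{eq:competing} for $S=\chi_Z(u_k(Z)+2^{-k}W)$, where $W$ is an independent uniform variable on $(0,1)$. Let $P_\infty$ be the tied distribution for $\sigma(z)=\chi_z(u_\infty(z))$. For each $z$, $u_\infty(z)$ is uniform. By Fubini's theorem, for almost all tables and $P_Z$-almost all $z$, we have $\sigma(z)\in E_z$ and $\chi_z$ is continuous at $u_\infty(z)$. In particular, $P_\infty\in\PP_E$ almost surely.

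Given $d_1,\ldots,d_k$, there are finitely many possibilities for $P_k$, all in $\PP_\emptyset$. Choose $n_k$, larger than the previous choices, so that for each of them a sample of size $n_k$ satisfies
\begin{equation}\label{eq:stage}
\Risk_{L,P_k}(f_D)-\Risk^*_{L,P_k}\le2^{-k}
\end{equation}
with probability at least $1-2^{-k}$. Then choose $d_{k+1}>d_k$ with $n_k^22^{-d_{k+1}}\le2^{-k}$.

Now draw all the tables, and draw an infinite sample from $P_\infty$. Except with probability $2^{-k}$, the strings formed by the first $d_{k+1}$ bits of $Z_1,\ldots,Z_{n_k}$ are distinct. In that case these subjects read different entries of every table $e_l$ with $l>k$. Given their covariates and $e_1,\ldots,e_k$, the variables $2^k\{u_\infty(Z_i)-u_k(Z_i)\}$ are then exactly independent and uniform. So the joint law of $e_1,\ldots,e_k$ and the first $n_k$ observations is within $2^{-k}$, in total variation, of the law obtained by sampling from $P_k$.

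The event \eqref{eq:stage} depends only on these variables, and hence has probability at least $1-2^{1-k}$. By the Borel--Cantelli lemma and Fubini's theorem, we can fix tables with the almost sure properties above such that, under $P_\infty$, \eqref{eq:stage} holds for all large $k$ almost surely.

\medskip\noindent\emph{Step 4: Inconsistency.}
For $j=0,1$, let $\Risk_j$ be the risk when $Z\sim P_Z$, and $T$ equals $\tau$ with probability $\gamma_j$ and $\sigma(Z)$ otherwise. Then $\Risk_1=\Risk_{L,P_\infty}$. Under $P_k$, given $Z=z$ and $T<\tau$, the time $T$ lies in the image under $\chi_z$ of $(u_k(z),u_k(z)+2^{-k})$. This image shrinks to $\sigma(z)$. By dominated convergence,
\[
\sup_{|f|\le M}|\Risk_{L,P_k}(f)-\Risk_0(f)|\longrightarrow0.
\]
Thus, along $(n_k)$, the excess $\Risk_0$-risk of $f_D$ tends to zero almost surely.

For each $z$, the conditional risks corresponding to $\Risk_0$ and $\Risk_1$ have unique and different minimizers. These are $\gamma_j\tau+(1-\gamma_j)\sigma(z)$ for the squared loss, $\sigma(z)$ and $\tau$ for the quantile loss, and $-1$ and $1$ for the hinge loss. The sum of the two conditional excess risks therefore has a positive minimum $c(z)$ on $[-M,M]$. Consequently, along $(n_k)$,
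\[
\liminf\bigl\{\Risk_{L,P_\infty}(f_D)-\Risk^*_{L,P_\infty}\bigr\}\ge\int c\,dP_Z>0\qquad\text{almost surely,}
\]
and (a) fails. For the hinge loss, $f_D\to-1$ in $P_Z$-measure along $(n_k)$, which gives the claim in Example~\ref{ex:onevisit}. \qed

\subsection{Proof of Remark~\ref{rem:weights}}\label{app:weights}

Repeat the construction with $Z$ uniform on $[0,1]$, $\nu_z$ uniform on $(0,\tau/2)$, $p=q=1/2$ and $r=0$. Replace the failure by the onset, at a time $S'$, of the marker $(t-S')_+$, and let no subject be censored after the onset.

At stage $k$, the onset and the censoring have the distributions \eqref{eq:competing}. Assumptions (A1) and (A2) hold, and so does (A3), by Example~\ref{ex:continuous}. For a complete record, $\pi=(1-W)^{1/2}$ with $W$ uniform, so $E[\delta\pi]=1/3$.

In the limit distribution, let $S'=\sigma(Z)$ always, and censor at $\sigma(Z)$ with probability $1/2$. The marker is still zero at that time, so the observations again have the form of Step~2. The full record is a function of $Z$. Hence every prognosis is constant in time, and (A1)--(A3) hold. Here $E[\delta\pi]=1/4$.

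If $\hat\pi$ were consistent on the whole class, the statistic $\ep\delta\hat\pi$ would converge in probability to $1/3$ at every stage. Apply Step~3 with \eqref{eq:stage} replaced by $|\ep\delta\hat\pi-1/3|\le2^{-k}$. This gives a limit distribution under which the statistic converges to $1/3$ along a subsequence, a contradiction. \qed

\end{document}
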